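# The price of rare input violations in output-feedback control of stochastic linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the mean-square state of a linear system must grow when its input may leave a bounded polytope only with probability $p\to0$. The noises are i.i.d., and only their means and covariances are known. The system is observable and reachable from both the input and the process noise, and there are no state constraints. If the spectral radius is one and the largest Jordan block on the unit circle has size $d$, the best worst-case cost over all causal, possibly randomized, regulators has order $p^{-(d-1/2)}$. The exact leading constant is found when these largest blocks all have eigenvalue 1. Every linear time-invariant regulator pays at least a constant times the square of this optimum. So does the constant-gain stochastic MPC of Farina, Giulioni, Magni and Scattolini with Cantelli tightening. For unstable single-input systems, that MPC design does not exist at small $p$, while the optimum is $\exp((2H+o(1))/p)$, where $H$ is the sum of the logarithms of the moduli of the unstable eigenvalues.

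## 1 Introduction

Farina, Giulioni, Magni and Scattolini [1] proposed an output-feedback stochastic Model Predictive Control (S-MPC) scheme for noise of unknown distribution. One of their suggestions for actuator limits [1, Section 4.3] is to impose them as chance constraints with a small violation probability $p$. This raises two questions: what does a small $p$ cost, and how much of that cost could a better regulator avoid?

Two lines of work bear on these questions. The first treats chance constraints through linear feedback, alone [2] or inside a predictive scheme [3,4,5]. It studies design, feasibility and closed-loop constraint satisfaction at a given $p$. In particular, [3,4] observe that the reset rule of [1] need not preserve the chance constraints in closed loop. That property is not used below.

The second line imposes hard input bounds. Lyapunov stable systems can then be kept mean-square bounded under fourth-moment conditions, whereas exponentially unstable systems with unbounded noise cannot [6,7]. Obstructions under input variance constraints appear in [8], and moment bounds under heavy-tailed jumps in [9]. To the best of our knowledge, neither line gives the optimal cost as a function of $p$.

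Here this function is determined asymptotically, by lower bounds for all causal regulators and by matching constructions. For spectral radius one, the worst-case cost of constant-gain S-MPC is at least of order $p^{-(2d-1)}$. It can be improved to order $p^{-(d-1/2)}$ and no further. For the double integrator of [1], the exact constant comes from Fuller's optimal control problem. For unstable single-input systems the exact exponential rate is obtained.

Several ideas are borrowed. Superposing different responses for different disturbance magnitudes is due to Yu and Ho [10]. Separating large summands from a truncated sum is the method of Fuk and Nagaev [11]. The determinant argument for unstable systems is modelled on the volume arguments behind data-rate theorems [12].

Section 2 states the problem and Section 3 the results. Section 4 describes the regulator for spectral radius one, Section 5 gives two examples, and Section 6 concludes. Proofs are collected in the Appendix.

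**Notation.** The spectral radius is $\rho(A)$ and the pseudoinverse is $(\cdot)^\dagger$. The letters $c,c'$ denote positive constants that depend only on the plant data and may change from line to line; a subscript marks further dependence. The symbols $O$ and $o$ refer to $p\to0$, or $M\to\infty$, with the other parameters fixed. A *nominal trajectory* from $x$ solves $x_{k+1}=Ax_k+Bu_k$, $x_0=x$. Its *energy* is $\sum_k\|x_k\|^2$.

## 2 Problem statement

### 2.1 System and probabilistic constraint

The plant is
$$x_{t+1}=Ax_t+Bu_t+Fw_t,\qquad y_t=Cx_t+v_t,\qquad x_0=0,$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. Let $\mathcal P$ be the set of laws under which $(w_t)$ and $(v_t)$ are independent i.i.d. sequences with zero mean and covariances $W\succeq0$, $V\succ0$. As in [1], $(A,C)$ is observable, and $(A,B)$ and $(A,FW^{1/2})$ are reachable.

The set $\mathbb U=\{u:c_s^\top u\le u_s^{\max},\ s=1,\dots,n_s\}$ is bounded and has the origin in its interior. The constraint is
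$$\mathbb P\{u_t\notin\mathbb U\}\le p\qquad\text{for all }t\ge0.\tag{1}$$
As in [1], an input outside $\mathbb U$ is applied to the plant without saturation.

### 2.2 Regulators and cost

A regulator computes $u_t$ measurably from $y_0,\dots,y_t$ and from random variables independent of the noises. Its cost under a given law is
$$J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|x_t\|^2 .$$
Let $J^*(p)$ be the infimum of $\sup_{\mathcal P}J$ over the regulators that satisfy (1) under every law in $\mathcal P$.

### 2.3 The S-MPC regulator

The scheme of [1] applies $u_t=\bar u_t-K_t(\hat x_t-\bar x_t)$. Here $\hat x_t$ comes from an observer with gain $L_t$, and $(\bar x_t,\bar u_t)$ comes from an optimization with horizon $N$. The design uses terminal gains $\bar K,\bar L$ and the matrices
$$\Phi=\begin{bmatrix}A-\bar LC&0\\ \bar LC&A-B\bar K\end{bmatrix},\quad \Psi=\begin{bmatrix}F&-\bar L\\0&\bar L\end{bmatrix},\quad\Omega=\mathrm{diag}(W,V),$$
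with $\Phi$ asymptotically stable. It requires a nonempty set, invariant under $A-B\bar K$, on which
$$-c_s^\top\bar K\bar x\le u_s^{\max}-\sqrt{c_s^\top\bar Uc_s\,(1-p_s)/p_s},\qquad s=1,\dots,n_s.\tag{2}$$
The matrix $\bar U$ is an upper bound on the stationary input covariance under $u=-\bar K\hat x$. To match (1), we take $\sum_sp_s\le p$.

The weights satisfy $S_T-\Phi^\top S_T\Phi\succeq Q_T\succeq\alpha I$. With $\alpha,\beta>0$ as defined there, the ultimate bound in [1, Theorem 1] is
$$r_\infty=\frac{N+\beta/\alpha}{\alpha}\,\mathrm{tr}(S_T\Psi\Omega\Psi^\top).$$
The version with $K_t=\bar K$ and $L_t=\bar L$ is called S-MPCc.

## 3 Performance limits: formulation and properties

### 3.1 Cost of a single disturbance

When $\rho(A)=1$, let $d$ be the largest size of a Jordan block on the unit circle, and set
$$q=2d+1,\qquad\theta=\frac{2d-1}{2d+1},\qquad\kappa_d=(1-\theta)\,\theta^{d-1/2}.$$
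The exact constant is obtained under the following condition.

**Assumption 1.** $\rho(A)=1$, and every Jordan block of size $d$ on the unit circle has eigenvalue 1.

Under this assumption $\Lambda=\lim_k(d-1)!\,A^k/k^{d-1}$ exists and is nonzero. It satisfies $\Lambda A=\Lambda$, so by reachability $\Lambda B$ and $\Lambda$ have the same range. For measurable $a:[0,\infty)\to\mathbb U$ define
$$\xi(\tau)=\frac{\tau^{d-1}}{(d-1)!}\Lambda x+\int_0^\tau\frac{(\tau-r)^{d-1}}{(d-1)!}\Lambda Ba(r)\,dr,\qquad G(x)=\inf_a\int_0^\infty\|\xi\|^2d\tau .$$
Thus $G(x)$ is the cost of absorbing $x$ with bounded inputs in a chain of $d$ integrators. Finally, put
$$g=G^{1/q},\qquad\sigma^2=\sup\{\mathbb E\,g(Fw)^2:\ \mathbb Ew=0,\ \mathbb Eww^\top=W\}.$$

### 3.2 Statement of the main results

**Theorem 1.** Let $\rho(A)=1$.

(i) For all small $p$, $\;c\,p^{-(d-1/2)}\le J^*(p)\le c'p^{-(d-1/2)}$.

(ii) Under Assumption 1,
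$$\lim_{p\to0}p^{\,d-1/2}J^*(p)=\kappa_d\,\sigma^{2d+1}.$$

**Theorem 2.** Let $\rho(A)>1$ and $m=1$. Let $H=\sum_{|\lambda_i|>1}\ln|\lambda_i|$, with the eigenvalues of $A$ counted with multiplicity. Then
$$\lim_{p\to0}p\ln J^*(p)=2H.$$

Each lower bound is proved with a single noise law, which depends on $p$ in Theorem 1 and is Gaussian in Theorem 2. It holds even if the regulator knows that law, measures the state, and satisfies (1) under that law only. In particular, the limits in Theorem 1(ii) and Theorem 2 do not depend on $C$ or $V$.

### 3.3 Linear regulators and S-MPC

**Proposition 1.** Let $p$ be small enough. Consider a linear time-invariant regulator, initially at rest, that satisfies (1) on all of $\mathcal P$. If $\rho(A)=1$, then $J\ge c\,p^{-(2d-1)}$. If $\rho(A)>1$, then $J=\infty$.

**Corollary 1.** For $p$ small enough, the following hold for every tuning of Section 2.3.

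(i) If $\rho(A)>1$, the terminal requirements of S-MPC cannot be met.

(ii) If $\rho(A)=1$, then $r_\infty\ge c\,p^{-(2d-1)}$.

(iii) If $\rho(A)=1$ and S-MPCc is initially feasible, its closed loop has $\sup_{\mathcal P}J\ge c\,p^{-(2d-1)}\ge c'J^*(p)^2$.

Proposition 1 uses the true constraint (1). Hence replacing Cantelli's inequality by a sharper one cannot close the gap for these linear regulators. For S-MPC with gains optimized on line, we bound the guarantee $r_\infty$ from below, but not the realized cost.

## 4 Implementation issues

### 4.1 Steering maneuvers

By reachability, choose $\Gamma_0,\dots,\Gamma_{n-1}$ with $\sum_iA^{n-1-i}B\Gamma_i=A^n$. The deadbeat inputs $u_i=-\Gamma_ix$ steer $x$ to zero in $n$ steps. Two slower maneuvers are also needed.

**Lemma 1.** Let $\rho(A)=1$ and $T\ge2n$. There are matrices $E_k$ with $\|E_k\|\le c/T$ such that $u_k=E_kx$ steers every $x$ to zero within $T$ steps, with $\|x_k\|\le cT^{d-1}\|x\|$.

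**Lemma 2.** Let Assumption 1 hold.

(a) The function $g$ is positively homogeneous, subadditive and Lipschitz, and it depends only on $\Lambda x$.

(b) Given $x$ and $\delta>0$, there is $S$ with the following property. For all large $M$, every nominal trajectory from $Mx$ with inputs in $\mathbb U$ satisfies $\sum_{k<SM}\|x_k\|^2\ge(G(x)-\delta)M^q$.

(c) Given $\delta>0$, there is $\eta\in(0,1)$ with the following property. Every $x$ can be steered to zero, measurably in $x$, within $c_\delta(1+\|x\|)$ steps, with inputs in $(1-\eta)\mathbb U$ and energy at most $G(x)+\delta\|x\|^q+c_\delta$.

### 4.2 The regulator of Theorem 1

Run the observer $\hat x_{t+1}=A\hat x_t+Bu_t+L_0(y_t-C\hat x_t)$, with $\hat x_0=0$ and $(A-L_0C)^n=0$. The error $e_t=x_t-\hat x_t$ is a linear function of the noises at times $t-n,\dots,t-1$. All signals are zero at negative times.

Fix $h\ge n$, draw $t_0$ uniformly from $\{0,\dots,h-1\}$, and let $t_j=t_0+jh$. At time $t_j$ the regulator computes
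$$\begin{aligned}\zeta_j&=\hat x_{t_j}-A^h\hat x_{t_{j-1}}-\sum_{i=1}^hA^{i-1}Bu_{t_j-i}\\&=\sum_{i=1}^hA^{i-1}Fw_{t_j-i}-e_{t_j}+A^he_{t_{j-1}}.\end{aligned}\tag{3}$$
Each $\zeta_j$ starts a nominal trajectory at time $t_j$. The applied input is the sum of the inputs assigned to these trajectories.

Put $M=p^{-1/2}$. The parameters are $0<\varepsilon\le R$, $\bar\sigma>\sigma$, $\delta>0$, and integers $T,D$ of order $M$. There are three cases.

1. *Small:* $\|\zeta_j\|\le\varepsilon M$. Use Lemma 1 with horizon $T$.
2. *Urgent:* $\zeta_j$ is not small, and either $\|\zeta_j\|>RM$ or one of $\zeta_{j-D},\dots,\zeta_{j-2}$ is not small. Use the deadbeat inputs.
3. *Regular:* all other cases. With probability
$$\min\{1,\ p\,g(\zeta_j)^2/\bar\sigma^2\}\tag{4}$$
apply the single impulse $-(\Lambda B)^\dagger\Lambda\zeta_j$ at time $t_j$.

Two distinct regular indices differ by 1 or by more than $D$. They therefore form well separated groups of one or two. For a group starting at $j$, the sum of its trajectories at time $t_{j+2}$ is steered to zero by Lemma 2(c). This sum has norm at most $c_hRM$, so $D=O(M)$ can be chosen to make the maneuver end before $t_{j+D}$.

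The random rule (4) makes the risk proportional to a second moment. It can therefore be bounded without knowing the law.

For part (i) of Theorem 1, take $h=n$, $\varepsilon=R$ and $\eta=1$. Then no index is regular, and Assumption 1 is not needed.

## 5 Examples

### 5.1 Scalar example

Let $x_{t+1}=ax_t+u_t+w_t$, $y_t=x_t+v_t$ and $\mathbb U=[-u^{\max},u^{\max}]$.

For $|a|<1$, the input $u=0$ keeps $J^*(p)$ bounded. For $|a|>1$, Theorem 2 gives $J^*(p)=|a|^{(2+o(1))/p}$. For $a=1$ one has $G(x)=|x|^3/(3u^{\max})$, so
$$J^*(p)\sim\frac{2W^{3/2}}{9\sqrt3\,u^{\max}}\;p^{-1/2}.$$
An asymptotically worst noise has jumps of size $\sqrt{W/(3p)}$ at rate $3p$, of which the regulator cancels one third. The worst-case cost of S-MPCc is at least $c/p$.

### 5.2 Double integrator

Consider the simulation example of [1] without its state constraint:
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0.5\\1\end{bmatrix},\quad F=C=I,\quad W=0.01I,\quad\mathbb U=[-1,1].$$
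Here $G(x)=\gamma_F|x_2|^5$, where $\gamma_F$ is the minimum of $\int_0^\infty\xi^2$ subject to $|\ddot\xi|\le1$, $\xi(0)=0$, $\dot\xi(0)=1$.

This is Fuller's problem. Its optimal control switches on the curve $\xi=-b\,\dot\xi|\dot\xi|$, with $b^2=(\sqrt{33}-1)/24$ [13]. Summing over the arcs gives $\gamma_F\approx0.2684$. Hence
$$J^*(p)\sim\tfrac25\left(\tfrac35\right)^{3/2}\gamma_F\,10^{-5}\,p^{-3/2}\approx4.99\cdot10^{-7}\,p^{-3/2}.$$
The worst-case cost of S-MPCc is at least $c\,p^{-3}$.

## 6 Conclusions

For spectral radius one and unknown noise law, nonlinear regulation attains half the exponent in the lower bound for linear regulators and S-MPCc, and no causal regulator does better. For unstable single-input plants every small $p$ is attainable, at a cost exponential in $1/p$.

These results are asymptotic, and the regulators that attain them use rare but large inputs. Two cases remain open: the exact constant without Assumption 1, and the exact rate for unstable plants with several inputs.

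## A Proofs of Lemmas 1 and 2

### A.1 Growth of $A^k$

If $\rho(A)=1$, then $\|A^k\|\le c(1+k)^{d-1}$. Moreover, there is $\omega$ such that
$$\omega\omega^\top\preceq W,\qquad\|A^kF\omega\|\ge c\,k^{d-1}\quad\text{for large }k.\tag{5}$$

To see this, let $\lambda$ be a unimodular eigenvalue with a block of size $d$, and let $\Pi$ be its spectral projector. The matrix $\Lambda_\lambda=(A-\lambda I)^{d-1}\Pi$ is nonzero and satisfies $\Lambda_\lambda A=\lambda\Lambda_\lambda$. By reachability, $\Lambda_\lambda F\omega\ne0$ for some column $\omega$ of $W^{1/2}$. Then $\lambda^{-k}\Pi A^kF\omega$ is a polynomial in $k$ of degree exactly $d-1$.

### A.2 Proof of Lemma 1

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. For an integer $\ell\ge1$ define the real polynomial
$$\varphi(z)=\prod_{i=1}^n\Big(z^\ell-\frac1\ell\sum_{k=1}^\ell\lambda_i^kz^{\ell-k}\Big)=z^{n\ell}+\sum_{j=1}^{n\ell}\varphi_jz^{n\ell-j}.$$
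The $i$th factor vanishes at $\lambda_i$, so $\varphi(A)=0$ by the Cayley–Hamilton theorem.

In each factor, the non-leading coefficients have modulus at most $1/\ell$, and their moduli sum to at most 1. Hence $|\varphi_j|\le2^n/\ell$.

Put $\varphi_j=0$ outside $1\le j\le n\ell$, and let $E_k=\sum_i\varphi_{k-i}\Gamma_i$. The state at time $n\ell+n$ is $A^n\varphi(A)x=0$. Take $\ell=\lfloor T/n\rfloor-1$. The bound on the state follows from $\sum_k\|E_k\|\le c$. ∎

### A.3 Proof of Lemma 2

**(a)** The system $\xi^{(d)}=\Lambda Ba$ is controllable on the range of $\Lambda$. Its small states can therefore be steered to zero in unit time with small inputs and small cost. Thus $G$ is finite near zero.

For $r>0$, the substitution $(x,a(\tau))\mapsto(rx,a(\tau/r))$ gives $G(rx)=r^qG(x)$. Also, $G$ is convex and depends only on $\Lambda x$. Hence $g$ is the finite gauge of the convex set $\{G\le1\}$, which proves (a).

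**(b)** For a nominal trajectory from $Mx$ with inputs in $\mathbb U$, let $\xi_M$ correspond to $x$ and $a(\tau)=u_{\lfloor M\tau\rfloor}$. The kernel $M^{1-d}A^{\lfloor M\tau\rfloor}$ converges boundedly on $(0,S]$ to $\tau^{d-1}\Lambda/(d-1)!$. Variation of constants and dominated convergence give
$$\big\|M^{-d}x_{\lfloor M\cdot\rfloor}-\xi_M\big\|_{L^2(0,S)}\to0,\tag{6}$$
for each fixed $S$ and uniformly in the inputs.

Moreover, $\inf_a\int_0^S\|\xi\|^2$ increases to $G(x)$ as $S\to\infty$. Indeed, near-minimizers have a weak-$*$ convergent subsequence with a $\mathbb U$-valued limit. Their trajectories converge pointwise, and Fatou's lemma applies. Together with (6), this proves (b).

**(c)** First fix a unit vector $x$ and a nearly optimal control $a$. Since $\xi\in L^2$ and $\xi^{(d)}$ is bounded, $\xi,\dots,\xi^{(d-1)}$ tend to zero. By the local controllability in (a), we may assume that $a$ and $\xi$ have compact support.

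Let $r=1-3\eta$. Replacing $(a,\xi)$ by $(ra(r\tau),r^{1-d}\xi(r\tau))$ multiplies the cost by $r^{1-2d}$ and puts the control in $r\mathbb U$. Choose $\eta$ so that this loss is small uniformly on the unit sphere. Let $[0,S]$ contain the new supports.

Let $u_k$ be the average of $a$ over $[k/M,(k+1)/M]$, and let $x_k$ be the resulting trajectory from $Mx$. Both are zero for $k<0$. By (6), $M^{-d}x_{\lfloor M\cdot\rfloor}\to\xi$ in $L^2$ on bounded intervals.

To reach zero exactly, use A.2 with $\ell=\lceil bM\rceil$ and apply
$$u'_k=u_k+\sum_j\varphi_ju_{k-j}+ME_kx .$$
The new trajectory is $x_k+\sum_j\varphi_jx_{k-j}$, up to at most $n$ terms of size $O(M/\ell)$ from unfinished $\Gamma$-sequences. Since $\varphi(A)=0$, it vanishes from time $k_1=n\ell+n+\lceil SM\rceil$ onward.

We have $\|u'_k-u_k\|\le c(S+1)/b$. By Young's inequality,
$$\Big(\sum_{k<k_1}\Big\|\sum_j\varphi_jx_{k-j}\Big\|^2\Big)^{1/2}\le\frac c{\sqrt\ell}\sum_{k<k_1}\|x_k\|\le\frac c{\sqrt b}\big(\|\xi\|_{L^1}+o(1)\big)M^{q/2}.$$
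Take $b$ large and then $M$ large. The inputs then lie in $(1-2\eta)\mathbb U$, and the energy is at most $(G(x)+\delta/2)M^q$.

Apply this construction to a finite $\nu$-net of the unit sphere. A vector of norm $M$ is $M$ times a net point plus a remainder of norm at most $\nu M$. Lemma 1 with $T=\lceil M\rceil$ removes the remainder, with inputs of norm at most $c\nu$ and energy at most $c\nu^2M^q$. For small $\nu$, the triangle inequality and the continuity of $G$ give (c) for all sufficiently large vectors. The remaining bounded set is covered by Lemma 1 with a fixed horizon. ∎

## B Proof of Theorem 1

### B.1 Lower bounds

**Lemma 3.** Let $\rho(A)=1$. Take finitely many $\omega_i$ and $m_i>0$ with $\sum m_i\omega_i\omega_i^\top\preceq W$, and put $\bar m=\sum m_i$. Suppose there are $S,\gamma>0$ such that, for all large $M$, every nominal trajectory from any $MF\omega_i$ with inputs in $\mathbb U$ has $\sum_{k<SM}\|x_k\|^2\ge\gamma M^q$. Then
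$$\liminf_{p\to0}p^{d-1/2}J^*(p)\ge\kappa_d\,\gamma\,\bar m^{q/2}.$$

**Proof.** Set $M^2=\theta\bar m/p$ and $w_t=w_t'+w_t''$. The jump $w'_t$ equals $M\omega_i$ with probability $m_i/M^2$, and is zero otherwise. Jumps thus occur with probability $p/\theta$. The term $w''_t$ is an independent Gaussian with mean $-\mathbb Ew'_t=O(1/M)$ and covariance $W-\mathrm{Cov}(w'_t)$. With Gaussian $v_t$, this law belongs to $\mathcal P$.

Take any regulator satisfying (1). We may assume $J\le\gamma M^qp/\theta=O(M^{2d-1})$, since otherwise the desired bound already holds.

Fix a small $\varepsilon>0$. Let $T=\lceil SM\rceil$, $\ell=\lceil\varepsilon M\rceil$ and $x_s^-=Ax_s+Bu_s$. Then
$$x_{s+1+k}=A^k(x_s^-+Fw'_s)+\sum_{i=1}^kA^{k-i}(Bu_{s+i}+Fw'_{s+i})+N_{s,k},\tag{7}$$
where $N_{s,k}=\sum_{i=0}^kA^{k-i}Fw''_{s+i}$. For $k\le T+d\ell$ we have $\mathbb E\|N_{s,k}\|^2=O(M^{2d-1})$.

*The state before a jump is usually negligible.* Let $\mathcal G_s$ be the event that $\|A^{j\ell}x_s^-\|\le c\ell^d$ for all $0\le j<d$. If $c$ is large enough and $\mathcal G_s$ fails, then (7) forces one of the following:

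- a jump or an input violation occurs in $[s,s+d\ell]$;
- $\|N_{s,j\ell}\|>\ell^d$ for some $j<d$;
- $\|x_{s+1+j\ell}\|>\ell^d$ for some $j<d$.

By the union bound and Markov's inequality, the upper time average of $\mathbb P(\mathcal G_s^c)$ is $O(1/M)$.

On the generalized eigenspace of a unimodular eigenvalue $\lambda$, the sequence $\lambda^{-k}A^kx$ is a polynomial in $k$ of degree less than $d$. The stable part of $A^kx$ is bounded by $c\|x\|$. Lagrange interpolation at $0,\ell,\dots,(d-1)\ell$ therefore gives, on $\mathcal G_s$,
$$\|A^kx_s^-\|\le c(1+T/\ell)^{d-1}\ell^d\le c_S\,\varepsilon M^d,\qquad k<T.\tag{8}$$

*An isolated jump costs energy or a violation.* Let $\mathcal E_s$ be the intersection of four independent events:

- $\mathcal G_s$;
- a jump occurs at $s$;
- no jump occurs in $(s,s+T]$;
- $\sum_{k<T}\|N_{s,k}\|^2\le\varepsilon^2M^q$.

The last two have probability $1-O(1/M)$.

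Suppose $\mathcal E_s$ occurs and there is no violation in $(s,s+T]$. By (7), (8) and the hypothesis, the energy on that window is at least $\mu=(\sqrt\gamma-c_S\varepsilon)^2M^q$. So on $\mathcal E_s$, with or without a violation,
$$\sum_{t=s+1}^{s+T}\big(\|x_t\|^2+\mu\mathbf 1\{u_t\notin\mathbb U\}\big)\ge\mu .$$

The windows of distinct occurring events $\mathcal E_s$ are disjoint. Summing over $s$ and averaging gives
$$J+\mu p\ge\mu\,\frac p\theta\,\big(1-O(1/M)\big).$$
Substitute $M^2=\theta\bar m/p$. Then let $p\to0$, and finally $\varepsilon\to0$. ∎

For part (i), use the vector $\omega$ of (5), with $\bar m=1$. Nominal trajectories from $MF\omega$ with inputs in $\mathbb U$ satisfy $\|x_k\|\ge cMk^{d-1}-c'k^d$ for large $k$. Hence Lemma 3 applies with a small $S$ and some $\gamma>0$.

For part (ii), choose $w$ that nearly attains $\sigma^2$. Replace it by its conditional expectation on a sufficiently fine finite partition. Its second moment remains at most $W$. Since $g$ is Lipschitz, $\mathbb Eg(Fw)^2$ changes arbitrarily little.

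For each atom $w^i$ of probability $\pi_i$ with $g(Fw^i)>0$, set
$$\omega_i=w^i/g(Fw^i),\qquad m_i=\pi_i\,g(Fw^i)^2.$$
Then $\bar m$ is arbitrarily close to $\sigma^2$, and $G(F\omega_i)=1$. By Lemma 2(b), Lemma 3 applies with any $\gamma<1$.

### B.2 Upper bounds

Consider the regulator of Section 4.2, with $M=p^{-1/2}$, and condition on $t_0$. All estimates below are uniform over time and over $\mathcal P$.

By (3), $\mathbb E\zeta_j=0$ and $\mathbb E\|\zeta_j\|^2\le c_h$. Also, $\zeta_j$ is independent of $(\zeta_i)_{i\le j-2}$.

The sum of all nominal trajectories equals $\hat x_{t_j}$ at time $t_j$. At every time it therefore differs from $x_t$ by at most $c_h$ in mean square. By Minkowski's inequality it suffices to estimate the three classes separately.

**Small disturbances.** Put $\tilde\zeta_j=\zeta_j\mathbf 1\{\|\zeta_j\|\le\varepsilon M\}$, so that $\|\mathbb E\tilde\zeta_j\|\le c_h/(\varepsilon M)$. Let $\mathbb U$ contain the ball of radius $r_0$ about zero, and set $b=\eta r_0/(13\sqrt m)$.

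Choose $T=\lceil c\,\varepsilon M/\eta\rceil$ so that every term of the input $\sum_jE_{t-t_j}\tilde\zeta_j$ has norm at most $b$. This input has mean $O(1/M)$.

Split each coordinate according to the parity of $j$, and center it. This gives sums of independent terms bounded by $2b$, with total variance $v=O(1/M)$. Bennett's inequality [14] implies that such a sum $X$ satisfies
$$\mathbb P\{|X|\ge x\}\le2\Big(\frac{ev}{2bx}\Big)^{x/(2b)}.$$
Taking $x=6b$ shows that the input lies in $\eta\mathbb U$, except with probability $O(M^{-3})$.

The same parity split and Lemma 1 bound the mean-square state of this class by
$$c_hT^{2d-1}+O(T^{2d}/M^2)=\big(c_h(\varepsilon/\eta)^{q-2}+o(1)\big)M^{q-2}.\tag{9}$$

**Urgent disturbances.** At most one is active at any time. By Chebyshev's inequality and independence, the probability that one is active is at most
$$\frac{c_h}{R^2M^2}+\frac{Dc_h}{(\varepsilon M)^4}=\frac{c_h}{R^2}\,p+O(M^{-3}).$$
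Their mean-square state is at most $c_h$. With $\varepsilon=R$ large and $\eta=1$, these estimates and (9) prove the upper bound in (i).

**Regular disturbances.** By (3), Lemma 2(a) and $\Lambda A=\Lambda$,
$$\mathbb E\,g(\zeta_j)^2\le h\sigma_h^2,\qquad\sigma_h=\sigma+c/\sqrt h .$$
A given time is one of the $t_j$ with probability $1/h$. After averaging over $t_0$, rule (4) therefore produces an impulse at that time with probability at most $p\,\sigma_h^2/\bar\sigma^2$.

The maneuvers do not overlap, and $\eta\mathbb U+(1-\eta)\mathbb U=\mathbb U$. Hence
$$\mathbb P\{u_t\notin\mathbb U\}\le\big(\sigma_h^2/\bar\sigma^2+c_h/R^2+o(1)\big)p.\tag{10}$$

Put $g_j=g(\zeta_j)$ if $j$ is regular and receives no impulse, and $g_j=0$ otherwise. By (4), $g_j\le\bar\sigma M$.

An impulse sets $\Lambda x$ to zero along its trajectory. Thus, for a group starting at $j$, the value of $G$ at the start of the maneuver is at most
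$$(g_j+g_{j+1})^q\le g_j^q+g_{j+1}^q+2^q(\bar\sigma M)^{q-2}g_jg_{j+1}.$$
For the main terms,
$$\mathbb Eg_j^q\le\mathbb Eg(\zeta_j)^2\,\max_{y\ge0}\,y^{q-2}\Big(1-\frac{y^2}{\bar\sigma^2M^2}\Big)\le h\sigma_h^2\,\kappa_d\,(\bar\sigma M)^{q-2}.$$

For the cross term, note that $\zeta'=\zeta_{j+1}-A^he_{t_j}$ is independent of $\zeta_j$. Therefore
$$\mathbb Eg_jg_{j+1}\le\mathbb E\big[g(\zeta_j)\mathbf 1\{\|\zeta_j\|>\varepsilon M\}\,(g(e_{t_j})+g(\zeta'))\big]\le c\sqrt h+O(1/M).$$

The remaining terms in Lemma 2(c), together with the energy spent before $t_{j+2}$, have expectation at most $c_h\delta(RM)^{q-2}+O(1)$ per index. Distinct groups occupy disjoint time intervals. The average cost of this class is consequently at most
$$\big(\kappa_d\sigma_h^2\bar\sigma^{q-2}+c\,\bar\sigma^{q-2}h^{-1/2}+c_h\delta R^{q-2}+o(1)\big)M^{q-2}.\tag{11}$$

**Choice of parameters.** Given $\bar\sigma>\sigma$, make the following choices in order.

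1. Take $h$ large, so that $\sigma_h<\bar\sigma$ and the second term of (11) is small.
2. Take $R$ large, so that (10) implies (1) for small $p$.
3. Take $\delta$ so that the third term of (11) is small. This fixes $\eta$.
4. Take $\varepsilon$ so that the coefficient in (9) is small.

It follows that $\limsup p^{d-1/2}J^*(p)\le\kappa_d\bar\sigma^q$. Letting $\bar\sigma\downarrow\sigma$ completes the proof. ∎

## C Proof of Theorem 2

### C.1 Lower bound

Take Gaussian noises and project onto the modes with $|\lambda|>1$, keeping the symbols $A,B,F,x$. The cost of the projected state is at most $cJ$. Reachability is preserved, and $|\det A|=e^H$. Put $\tilde u_t=u_t\mathbf 1\{u_t\in\mathbb U\}$.

**Lemma 4.** There are $c,\gamma>0$ with the following property. For every regulator, time $s$ and unit vector $r$, the variable
$$Y=r^\top x_s+\sum_{t\ge s}r^\top A^{s-t-1}(B\tilde u_t+Fw_t)$$
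satisfies $\mathbb P\{|Y|\le y\}\le c\,y^\gamma$ for all $y>0$.

**Proof.** Fix an integer $b\ge n$ with $\|A^{-b}\|\le1/8$. Let $Y_j$ be the expression for $Y$ with the sum restricted to $t<s+jb$. Put $a_j=\|r^\top A^{-jb}\|$ and $Z_j=|Y_j|/a_j$.

Then $Y_{j+1}-Y_j=a_j(\chi_j+\beta_j)$ with $|\beta_j|\le c$. The variable $\chi_j$ is a centered Gaussian independent of the past, and by reachability its variance lies in $[1/c,c]$. Since $a_{j+1}\le a_j/8$,
$$Z_{j+1}\ge8\big(\big|Z_j-|\chi_j|\big|-c\big).$$

Let $\psi(z)=\min\{1,z_0/z\}$, with $z_0$ a large constant.

- If $Z_j\ge z_0$, Chebyshev's inequality gives $Z_{j+1}\ge4Z_j$, except with conditional probability at most $z_0/(4Z_j)$. The conditional mean of $\psi(Z_{j+1})$ is then at most $\psi(Z_j)/2$.
- If $Z_j<z_0$, then $Z_{j+1}\ge2z_0$ with conditional probability bounded away from zero.

Hence $\mathbb E\psi(Z_j)\le\varrho^j$ for some $\varrho<1$.

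The event $|Y|\le a_j$ implies $Z_j\le1+\sum_{i\ge0}8^{-i}(|\chi_{j+i}|+c)$. The right side is independent of $Z_j$ and has bounded mean. By Markov's inequality conditional on $Z_j$, the event has probability at most $c\,\mathbb E\psi(Z_j)\le c\varrho^j$. Since $a_j\ge\|A^b\|^{-j}$, the lemma follows. ∎

Suppose that $J\le e^{2H'/p}$ along a sequence $p\to0$, where $0<H'<H$. Fix an integer $K$ with $KH/(K+n)>H'$, and let $T=\lfloor K/p\rfloor$.

Some window, which we relabel $[0,T]$, has $\sum_t\mathbb E\|x_t\|^2\le cT(J+1)$. Since $m=1$ and $B\ne0$, the state equation gives the same bound for $\sum_{t<T}\mathbb Eu_t^2$.

The expected number of violations in $[0,T)$ is at most $K$. By Markov's inequality, there is an event $\mathcal A$ of probability at least $1/(2K+2)$ on which both of the following hold:

- at most $K$ violations occur in $[0,T)$;
- $\|x_T\|$ and all $|u_t|$, $0\le t<T$, are at most $R=c_K\sqrt{T(J+1)}$.

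Fix a set $\mathcal S\subset[0,T)$ of at most $K$ times. Define
$$\Theta_T=I,\qquad\Theta_t=A^{-1}\big(\Theta_{t+1}+\mathbf 1\{t\in\mathcal S\}BB^\top\big)A^{-\top},$$
and let $\delta^2=\min_t\lambda_{\min}(\Theta_t)\le1$.

Each backward step multiplies the determinant by $e^{-2H}$. A step in $\mathcal S$ multiplies it further by $1+B^\top\Theta_{t+1}^{-1}B\le c/\delta^2$. Thus
$$\delta^{2n}\le\det\Theta_0\le e^{-2HT}(c/\delta^2)^K,\qquad\text{so}\qquad\delta\le c\,e^{-HT/(K+n)}.$$
In particular, $R\delta\le e^{-2\varepsilon/p}$ for small $p$, with $\varepsilon>0$ independent of $\mathcal S$.

Choose $s$ and a unit vector $r$ with $r^\top\Theta_sr=\delta^2$. Expanding $\Theta_s$ shows that $\|r^\top A^{s-T}\|\le\delta$, and that $|r^\top A^{s-t-1}B|\le\delta$ for $t\in\mathcal S$ with $t\ge s$. Moreover,
$$r^\top A^{s-T}x_T=r^\top x_s+\sum_{t=s}^{T-1}r^\top A^{s-t-1}(Bu_t+Fw_t).$$

Suppose $\mathcal A$ occurs with violation set exactly $\mathcal S$. Then the expression for $Y$, truncated to $t<T$, has modulus at most $(K+1)R\delta$. The remaining tail of $Y$ has unconditional $L^2$ norm at most $c\delta$. So the probability of this case is at most
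$$\mathbb P\{|Y|\le e^{-\varepsilon/p}\}+c\,e^{-2\varepsilon/p},$$
which is exponentially small in $1/p$ by Lemma 4.

There are at most $(T+1)^K$ sets $\mathcal S$. Hence $\mathbb P(\mathcal A)\to0$, a contradiction.

### C.2 Upper bound

First restrict attention to the $k$ modes with $|\lambda_i|\ge1$. There is an integer $h\in[1/p,1/p+c]$ such that the numbers $z_i=\lambda_i^{-h}$ satisfy
$$|z_i-z_j|\ge c'\max\{|z_i|,|z_j|\}\qquad\text{whenever }\lambda_i\ne\lambda_j,$$
with $c'\le1$. For eigenvalues of different moduli this holds for all large $h$. For equal moduli it suffices that all $(\lambda_i/\lambda_j)^{h-1}$ be close to 1. Such integers $h$ have bounded gaps, by almost periodicity.

The discs $|z-z_i|\le c'|z_i|/3$ belonging to distinct eigenvalues are disjoint. On each disc let $\lambda(z)$ be the branch of $z^{-1/h}$ with $\lambda(z_i)=\lambda_i$. These branches are uniformly bounded, and $\lambda(A^{-h})=A$.

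By reachability, any $x$ equals $f(A)B$ for a polynomial $f$ of degree less than $k$, with coefficients of modulus at most $c\|x\|$. Let $\pi(z)=\prod_i(z-z_i)$. The Hermite interpolant of $-f(\lambda(z))/z$ at $z_1,\dots,z_k$ is
$$\sum_{i<k}u_iz^i=-\frac1{2\pi\mathrm i}\oint\frac{\pi(\zeta)-\pi(z)}{\zeta-z}\,\frac{f(\lambda(\zeta))}{\pi(\zeta)}\,\frac{d\zeta}\zeta ,$$
where the integral runs over the boundaries of the discs.

On these boundaries $|\pi(\zeta)|\ge c\prod_i|z_i|=c\,e^{-Hh}$. The first quotient has bounded coefficients, and $\oint|d\zeta|/|\zeta|\le c$. Therefore
$$|u_i|\le c\,e^{Hh}\|x\|,\qquad x+\sum_{i<k}A^{-(i+1)h}Bu_i=0.$$

The real parts of these inputs, applied at times $h-1,2h-1,\dots,kh-1$, steer $x$ to zero. Solving backward from zero, and using $\|A^{-t}\|\le c(1+t)^n$, bounds the intermediate states by $ch^ne^{Hh}\|x\|$.

A disturbance $\nu$ entering at time $s\in[0,h-1]$ is removed by the inputs for $x=A^{-s}\nu$. The stable modes are left to decay.

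Now run the observer of Section 4.2. Apply this response to every increment $\nu_s=\hat x_s-A\hat x_{s-1}-Bu_{s-1}$, on a common grid of period $h$ with uniformly random phase. Then $\mathbb P\{u_t\ne0\}\le1/h\le p$.

The increments and the observer error have bounded second moments. Minkowski's inequality gives $\sup_{\mathcal P}J\le h^ce^{2Hh}$ for small $p$, which completes the proof. ∎

## D Proofs of Proposition 1 and Corollary 1

### D.1 Proof of Proposition 1

Fix $\omega$ with $\omega\omega^\top\preceq W$. Let $(x_k^\circ,u_k^\circ)$ be the noise-free closed-loop response to the initial state $F\omega$. By linearity, $J\ge\sum_k\|x^\circ_k\|^2$.

Let $R=\max_{\mathbb U}\|u\|$, $p\le1/4$, $k\ge1$ and $M^2=k/(4p)$. Let $w_t$ be the sum of two independent terms. The first equals $\pm M\omega$ with probability $1/(2M^2)$ each, and is zero otherwise. The second is a centered Gaussian of covariance $W-\omega\omega^\top$. Take $v_t$ Gaussian.

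Then $u_t$ is a sum of independent symmetric terms $X_i$. Lévy's inequality [15, Proposition 2.3] states that
$$\mathbb P\{\max_i\|X_i\|>R\}\le2\,\mathbb P\Big\{\Big\|\sum_iX_i\Big\|>R\Big\}.$$
If $k$ indices $i$ satisfied $M\|u_i^\circ\|>R$, then for large $t$ we would obtain $1-e^{-4p}\le2p$, which is false.

So, for every $k$, fewer than $k$ indices have $\|u^\circ_i\|>2R\sqrt{p/k}$. Consequently
$$\sup_i\|u_i^\circ\|\le2R\sqrt p,\qquad\sum_{i<k}\|u_i^\circ\|\le4R\sqrt{pk}.$$

If $\rho(A)=1$, take $\omega$ from (5). Then $\|x_k^\circ\|\ge k^{d-1}(c-c'\sqrt{pk})$ for large $k$. Summing the squares up to a small multiple of $1/p$ gives the claim.

If $\rho(A)>1$, take a left eigenvector $r^*$ with eigenvalue $|\lambda|>1$. By reachability, $\omega$ can be chosen with $r^*F\omega\ne0$. Then $|r^*x_k^\circ|\ge|\lambda|^k(|r^*F\omega|-c\sqrt p)$, which diverges for small $p$. ∎

### D.2 Proof of Corollary 1

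Iterating $A-B\bar K$ inside the terminal set and passing to the limit shows that (2) holds at $\bar x=0$. By Cantelli's inequality and the union bound, the stabilizing linear regulator $u=-\bar K\hat x$ satisfies (1) on $\mathcal P$.

Its cost $J_{\rm lin}$ is finite and does not depend on the law. Proposition 1 therefore proves (i). When $\rho(A)=1$ it gives $J_{\rm lin}\ge c\,p^{-(2d-1)}$.

For (ii), let $\Sigma$ solve $\Sigma=\Phi\Sigma\Phi^\top+\Psi\Omega\Psi^\top$. Then
$$\mathrm{tr}(S_T\Psi\Omega\Psi^\top)=\mathrm{tr}\big((S_T-\Phi^\top S_T\Phi)\Sigma\big)\ge\alpha\,\mathrm{tr}\,\Sigma\ge\alpha J_{\rm lin}/2 .$$
Hence $r_\infty\ge J_{\rm lin}/2$.

For (iii), let $\mathcal V_t$ be the optimal value of S-MPCc, and let $\nu_t=\|\bar x_t\|^2+\mathrm{tr}\,\Sigma_{t|t}$, where $\Sigma_{t|t}$ is the covariance stored by the algorithm. The shifted-solution argument of [1, Appendix A] gives, on every sample path,
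$$\alpha\nu_t\le\mathcal V_t,\qquad\mathcal V_{t+1}\le\mathcal V_t-\alpha\nu_t+\mathrm{tr}(S_T\Psi\Omega\Psi^\top).$$

The gains are constant and the nominal inputs lie in $\mathbb U$. So $\mathcal V_t\le C_1(1+\nu_t)$, where $C_1$ and the constants below depend on the tuning but not on the law. Thus $\mathcal V_t$ and $\bar x_t$ are bounded by deterministic constants.

The input is $-\bar K\hat x_t$ plus the bounded term $\bar u_t+\bar K\bar x_t$. By stability, $\|x_t-x_t^{\rm lin}\|\le C_2$, where $x^{\rm lin}$ is the state of the linear loop under the same noises.

Finally, let each noise sample be zero with probability $1-\varepsilon$. Otherwise let it be Gaussian, with covariance $W/\varepsilon$ or $V/\varepsilon$. This law belongs to $\mathcal P$, and $\mathbb E\|x_t^{\rm lin}\|\le C_3\sqrt\varepsilon$. Therefore $J\ge J_{\rm lin}-2C_2C_3\sqrt\varepsilon$. Letting $\varepsilon\to0$ and using Theorem 1(i) proves (iii). ∎
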